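# The Price of a Fixed Target in Hybrid Barrier-Based Avoidance of a Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid controller can steer around a convex obstacle by switching among half-space Control Barrier Functions (CBFs). Matias and Silvestre prevent deadlocks by moving the target of the Control Lyapunov Function (CLF) in every mode whose half-space misses the goal. For the single integrator with the Euclidean CLF, we determine the cost of dropping these target updates. Suppose that the half-spaces, which may be redundant, must fit the obstacle within $\varepsilon$, and that at most $m$ of them may use a moved target. Fix the dimension $n\ge2$, and let $m+1$ be at most a small multiple of $\varepsilon^{-(n-1)/2}$. Take the worst case over convex obstacles that lie in a fixed box, away from the goal, and create no local minimum of the CLF. Then the optimal number of barriers is $\Theta(\varepsilon^{1-n}/(m+1))$, the optimal number of jumps is $\Theta(\varepsilon^{1-n}/(m+1)^2)$, and the optimal hysteresis width is $\Theta((m+1)^2\varepsilon^n)$. The lower bounds come from a convex polytope with a shallow labyrinth on its far side. One construction attains all three, and its overhead relative to a given polytopic fit is independent of the dimension.

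## I. Introduction

Safety is often added to a control system by filtering a stabilizing feedback through a CBF constraint. The filter leaves the stabilization objective unchanged, but it may bring the system to rest behind an obstacle. A hybrid controller can escape by changing the active barrier, by changing the target, or by doing both. This paper measures how much of the second mechanism can be replaced by the first.

### A. Literature Review

CLFs and CBFs are commonly combined through Quadratic Programs (QPs) [3], which can create stable undesired equilibria [4]. Hybrid remedies include synergistic Lyapunov functions [5] and dedicated avoidance modes [6]. Conditions for safe switching among several CBFs are studied in [7].

Two works on polytopic avoidance domains are closest to ours. The scheme of Marley, Skjetne, and Teel [2], as described in [1], changes only the active half-space. It requires every induced equilibrium to lie in a second safe half-space, so the polytope must be designed for the goal. Matias and Silvestre [1] remove this requirement by assigning a new target to every facet whose safe half-space misses the goal. Their controller works for any bounded convex polytope and any hysteresis width. Their comparison with [2] uses particular polytopes, and so leaves open whether a better polytope would make the target updates unnecessary at little cost.

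The underlying geometry also appears in the theory of monostable solids, where the reference point is inside the body. The Conway spiral [8], [9] is a chain of faces, each of which tips onto the next. Dumitrescu and Tóth [10] construct nearly spherical monostable polyhedra and polyhedra that roll arbitrarily far. Lángi [11] uses such spirals to approximate smooth nondegenerate bodies by polyhedra with the same numbers of equilibria. Without a condition on equilibria, $O(\varepsilon^{-(n-1)/2})$ facets give accuracy $\varepsilon$ [12], [13]. To our knowledge, no matching bounds were known for the cost of avoiding deadlocks.

We borrow three devices. Section III uses a winding valley, as do lower bounds for local minimization [14]. Section IV uses Conway spirals, and it cuts a forest at every $k$th level, as in Baker's shifting technique [15].

### B. Paper Overview

All results concern the single integrator, the Euclidean CLF, and one convex obstacle. Section II defines the controllers, with arbitrary switching logic, and states the problems.

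Section III gives the lower bounds. They hold for an obstacle that has no *trap*, meaning that it creates no local minimum of the CLF.

Section IV starts from an obstacle with $b$ traps and any $N$-facet polytope that excludes the goal and lies between the $2\varepsilon/3$- and $\varepsilon$-neighborhoods of the obstacle. For every integer $k\ge1$, it builds a controller that moves the target for at most $b+2N/k$ barriers. The controller has at most $43Nk$ barriers, some possibly redundant, at most $20k^2$ jumps, and hysteresis width $\varepsilon/(250k^2)$.

Section V shows that the bounds match in fixed dimension and compares them with [1]. For $n\ge3$, it also gives one obstacle that is hard at all small accuracies, up to logarithmic factors. Section VI concludes.

### C. Notation

$\mathbb B$ and $\mathbb S^{n-1}$ are the closed unit ball and the unit sphere of $\mathbb R^n$, and $e_i$ is the $i$th coordinate vector. Sums of sets are Minkowski sums. Constants hidden by $O$, $\Omega$, and $\Theta$ may depend on $n$.

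## II. Preliminaries and Problem Statement

We consider the system $\dot x=u$ in $\mathbb R^n$, $n\ge2$, with the goal at the origin and the CLF $V(x)=\frac12\|x\|^2$. The fully actuated first-order systems of [1] take this form after a preliminary feedback.

### A. Obstacles, Barriers, and Traps

An *obstacle* is a compact convex set $\mathcal O$ with nonempty interior and $0\notin\mathcal O$. Its support function is $S(v)=\max_{x\in\mathcal O}v^\top x$.

A *barrier* is a function $h_q(x)=n_q^\top x-d_q$ with $\|n_q\|=1$. Its safe half-space is $H_q=\{h_q\ge0\}$. The barrier is *hidden* if $d_q>0$. Its *foot* $p_q=\max\{d_q,0\}\,n_q$ is the unique minimizer of $V$ on $H_q$. Distinct hidden barriers have distinct feet, and

$$\|x\|^2-\|p_q\|^2=\|x-p_q\|^2+2\max\{d_q,0\}\,h_q(x).\tag{1}$$

**Definition 1 (Enclosure).** A family of $Q$ distinct barriers is an *$\varepsilon$-enclosure* of $\mathcal O$ if the polytope $\mathcal P=\bigcap_q\{h_q\le0\}$ satisfies $\mathcal O\subset\operatorname{int}\mathcal P$, $\mathcal P\subseteq\mathcal O+\varepsilon\mathbb B$, and $0\notin\mathcal P$. The safe set is $\mathcal C=\bigcup_qH_q$.

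Unlike [1], we allow barriers that do not define facets of $\mathcal P$. Our lower bounds therefore cover nonredundant families as well.

**Definition 2 (Trap).** A *trap* of $\mathcal O$ is a nonzero local minimizer of $V$ on $\mathbb R^n\setminus\operatorname{int}\mathcal O$.

**Theorem 1 (Dudley [12], [13]).** *For every $n$ and $\rho$ there is a constant $C$ with the following property. For each convex body $K\subseteq\rho\mathbb B$ and $0<\eta\le1$, some polytope with at most $C\eta^{-(n-1)/2}$ facets lies between $K$ and $K+\eta\mathbb B$.*

**Lemma 1.** *If $v$ is a local but not a global minimizer of $S$ on $\mathbb S^{n-1}$, then $S(v)>0$ and $S(v)v$ is a trap of $\mathcal O$.*

*Proof.* Take a unit vector $y$ with $S(y)<S(v)$. If $S(v)\le0$, then for small $t>0$,
$$S(v+ty)<(1+t)S(v)\le\|v+ty\|S(v),$$
which contradicts local minimality. Hence $S(v)>0$.

The point $p=S(v)v$ lies on a supporting hyperplane, so $p\notin\operatorname{int}\mathcal O$. If $p$ is not a trap, there are points $x_j\to p$ outside $\operatorname{int}\mathcal O$ with $\|x_j\|<S(v)$. Separation gives unit vectors $y_j$ with $S(y_j)\le y_j^\top x_j<S(v)$. A limit point $y$ of these satisfies $S(y)\le S(v)\,v^\top y$. Local minimality excludes $y=v$, and $S(v)+S(-v)>0$ excludes $y=-v$. Thus, for $t>0$,
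$$S(v+ty)\le S(v)(1+t\,v^\top y)<S(v)\|v+ty\|,$$
which is again a contradiction. ∎

### B. Half-Space Switching Controllers

For a barrier $q$, write $x_\parallel=(n_q^\top x)n_q$ and $x_\perp=x-x_\parallel$.

**Definition 3 (Fixed-Target Flow).** A motion in $H_q$ is a *fixed-target flow* if every state $x$ and later state $x'$ satisfy $x'=\lambda x_\perp+\lambda'x_\parallel$ for some $\lambda,\lambda'\in[0,1]$.

This covers the safety filter of $u=-x$ and the CLF-CBF QP for $V$, with any class-$\mathcal K$ function $\alpha$ in the constraint $n_q^\top u\ge-\alpha(h_q)$. Indeed, their optimality conditions give $u=-\lambda_1x+\lambda_2n_q$ with $\lambda_1,\lambda_2\ge0$. If $\lambda_2>0$, then $n_q^\top u=-\alpha(h_q)\le0$ and $\lambda_1n_q^\top x=\lambda_2+\alpha(h_q)>0$. So both components of $x$ shrink in every case. For $\alpha(s)=s$, the filter is $u=p_q-x$, which moves straight toward the foot.

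Since $(1-\lambda)^2\le1-\lambda^2$ on $[0,1]$, a fixed-target flow satisfies

$$\|x-x'\|^2\le\|x\|^2-\|x'\|^2.\tag{2}$$

If $d_q\ge1$, then $n_q^\top x\ge n_q^\top x'\ge1$, and hence also

$$h_q(x)-h_q(x')\le\tfrac12\left(\|x_\parallel\|^2-\|x'_\parallel\|^2\right)\le\tfrac12\left(\|x\|^2-\|x'\|^2\right).\tag{3}$$

**Definition 4 (Admissible Controller).** A controller on an enclosure designates a set $\mathcal R$ of *retargeted* barriers. From each initial state in $\mathcal C$, it produces a continuous trajectory together with an active barrier, which changes at finitely many jumps. It is *admissible* if:

1. the state always lies in the active safe half-space;
2. the motion between consecutive jumps is a fixed-target flow whenever the active barrier is not in $\mathcal R$, and likewise before the first jump and after the last;
3. every trajectory converges to the origin.

We write $J$ for the supremum of the number of jumps over all initial states. The controller has *hysteresis width* $\sigma>0$ if every jump from $q$ to $q^+$ satisfies $h_{q^+}(x)-h_q(x)\ge\sigma$.

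The switching logic may use any memory, and the input is unrestricted while a barrier in $\mathcal R$ is active. In [1], $\mathcal R$ consists of all hidden facets. A scheme that changes only the barrier has $\mathcal R=\emptyset$.

**Lemma 2.** *The traps of a polytope described by distinct barriers are the feet of hidden barriers that lie in no other safe half-space. An admissible controller retargets each such barrier.*

*Proof.* A trap in $H_q$ locally minimizes $V$ on this convex set, so it equals $p_q$. It therefore lies in only one safe half-space. Conversely, near a foot that lies only in $H_q$, the safe set coincides with $H_q$. From such a foot, only $q$ can be active. If $q\notin\mathcal R$, then $V$ cannot increase and the state never moves. ∎

### C. Illustrative Example

Suppose that the far side of a planar obstacle follows the unit circle about the goal, within $\varepsilon$, over a fixed angle. About $\varepsilon^{-1/2}$ half-planes fit this arc.

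For the foot of one barrier to lie in the next half-plane, the offset must shrink by at least the factor $\cos\theta$, where $\theta$ is the angle between their normals. A spiral of $t$ equal steps therefore loses a distance of order $1/t$. To stay within $\varepsilon$, it needs about $\varepsilon^{-1}$ barriers, the square of the previous count.

In higher dimensions, one spiral can serve many facets. To force the same squaring, the obstacle must make the descent very long while remaining convex.

### D. Problem Statement

*Problem 1.* Bound $Q$ and $J$ from below, and $\sigma$ from above, for all admissible controllers on $\varepsilon$-enclosures with $|\mathcal R|\le m$, in the worst case over trap-free obstacles.

*Problem 2.* Design an enclosure and a controller that attain the three bounds simultaneously.

## III. Lower Bounds

### A. Labyrinth Design

Set
$$w=3\sqrt\varepsilon,\qquad\delta=5w,\qquad r=1+3\varepsilon.$$
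Choose a side length $a$ with $\delta\le a\le1/(4\sqrt n)$, and a corner $\zeta\in\mathbb R^{n-1}$ with $\zeta_1=0$ and $\|\zeta\|\le1/4$. These conditions imply $w<1/20$ and $r^2-1\le w^2$.

Let $W=\lfloor a/\delta\rfloor$. The grid $\zeta+\{0,\delta,\dots,W\delta\}^{n-1}$ has a path along grid edges that starts at $\zeta$ and visits every vertex once. It is obtained inductively by sweeping successive layers in alternating directions. Parametrize it by arc length as $g:[0,L]\to\mathbb R^{n-1}$. Then

$$L=\delta\left((W+1)^{n-1}-1\right)\ge\tfrac52\,w\,(a/\delta)^{n-1}.\tag{4}$$

Attach an exit by setting $g(s)=\zeta+se_1$ for $s\in[-0.9,0]$, and lift the curve to the sphere:
$$\nu(s)=\left(g(s),\sqrt{1-\|g(s)\|^2}\right),\qquad\Gamma=\nu([0,L]).$$
Since $\|g\|^2<0.88$, the map $\nu$ is Lipschitz. The last coordinate is at least $\sqrt3/2$ on $\Gamma$ and is less than $1/2$ at $\nu(-0.9)$.

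Sample $\nu$ at $D+1$ equally spaced parameters, obtaining $\nu_0=\nu(-0.9),\dots,\nu_D=\nu(L)$. Take $D$ so large that $\|\nu_j-\nu_{j-1}\|^2<\varepsilon/D$ for all $j$, and that each $s$ has some $j$ with $r\,\nu_j^\top\nu(s)\ge1+2\varepsilon$. The *labyrinth* is the polytope

$$\mathcal O=\left\{x\in[-2,2]^n:\ x_n\ge\tfrac12,\ \ \nu_j^\top x\le1+\varepsilon j/D\ \text{ for } 0\le j\le D\right\}.\tag{5}$$

Its interior contains $\frac34e_n$, so it is an obstacle.

**Lemma 3.** *The labyrinth has no trap. Moreover:*

- **(L1)** *If $\|\nu(s)-\nu(s')\|\le4w$, then $|s-s'|\le6w$.*
- **(L2)** *For $s\in[0,L]$, the point $r\nu(s)$ is not in $\operatorname{int}(\mathcal O+\varepsilon\mathbb B)$.*
- **(L3)** *If $x\notin\operatorname{int}\mathcal O$, $\|x\|\le r$, and $x$ is within $3w$ of $\Gamma$, then $\|x\|\ge1$ and $\|x-\nu(s)\|\le w$ for some $s\in[-0.9,L]$.*

*Proof.* The foot of every hidden constraint in (5) strictly violates another constraint. The feet $\pm2e_i$ with $i<n$, $-2e_n$, and $\nu_0$ violate $x_n\ge1/2$. The foot $2e_n$ violates constraint $D$. For $j\ge1$, the foot of constraint $j$ violates constraint $j-1$ by at least $\varepsilon/D-\|\nu_j-\nu_{j-1}\|^2>0$. By Lemma 2, there is no trap.

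The curve $g$ is part of a simple lattice path, and disjoint lattice edges are at least $\delta>4w$ apart. In (L1), the points $g(s)$ and $g(s')$ thus lie on equal or consecutive edges. These are collinear or perpendicular, so $|s-s'|\le4\sqrt2\,w\le6w$.

Property (L2) follows from the choice of $D$, because $\nu_j^\top x\le1+2\varepsilon$ on $\mathcal O+\varepsilon\mathbb B$.

In (L3), we have $x_n\ge\sqrt3/2-3w>1/2$ and $\|x\|<2$. Hence $\nu_j^\top x\ge1$ for some $j$. This gives $\|x\|\ge1$ and $\|x-\nu_j\|^2\le r^2-1\le w^2$. ∎

### B. Crossing the Labyrinth

For the rest of this section, $\mathcal O$ is any obstacle satisfying (L2) and (L3) for the curve $\nu$, and an $\varepsilon$-enclosure of it is fixed. For an interval $I\subseteq[0,L]$, define the tube
$$T(I)=\{x\notin\operatorname{int}\mathcal O:\ \|x\|\le r,\ \ \|x-\nu(s)\|\le w\text{ for some }s\in I\}.$$
By (L2), $r\nu(s)\in\mathcal C\cap T(I)$ for every $s\in I$.

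**Lemma 4.** *If $H_q$ meets $T([0,L])$, then $d_q\ge1$, and every point of $H_q\cap r\mathbb B$ is within $w$ of $p_q$.*

*Proof.* Let $x$ be a common point. By (L3), $\|x\|\ge1$. If $\|p_q\|<1$, the segment from $x$ to $p_q$ contains a point $y$ with $1-w^2\le\|y\|^2<1$. By (2), $\|x-y\|^2\le2w^2$, so $y$ is within $3w$ of $\Gamma$. As $y\in H_q$, this contradicts (L3). Thus $d_q\ge1$, and (1) gives the second claim. ∎

**Lemma 5.** *Let $I\subseteq[0,L]$ be a closed interval with center $s_0$ and length $12w(k+1)$, where $k\ge1$. Let $x_0=r\nu(s_0),x_1,\dots,x_{t-1}\in T(I)$ and $x_t\notin T(I)$. Suppose that each pair $x_i,x_{i+1}$ lies in a common safe half-space and satisfies (2). Then $t>k^2$.*

*Proof.* Lemma 4 gives $\|x_t\|\ge1$. Summing (2),

$$\sum_{i<t}\|x_i-x_{i+1}\|^2\le r^2-1\le w^2.\tag{6}$$

In particular, each step has length at most $w$. For $0<i<t$, choose $s_i\in I$ with $\|x_i-\nu(s_i)\|\le w$. By (L3), such a parameter $s_t$ also exists for $x_t$, and $s_t\notin I$.

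Let $\Lambda$ be the total length of the steps. Split them into consecutive groups of length between $w$ and $2w$, followed by at most one shorter group. There are at most $\Lambda/w+1$ groups. By (L1), the parameter changes by at most $6w$ across each one. Hence
$$6w(k+1)<|s_t-s_0|\le6w(\Lambda/w+1),$$
so $\Lambda>kw$. The Cauchy–Schwarz inequality and (6) give $\Lambda^2\le tw^2$, and the claim follows. ∎

**Theorem 2 (Lower Bounds).** *Let $\mathcal O$ be the labyrinth, or any other obstacle satisfying (L2) and (L3). Consider an admissible controller on an $\varepsilon$-enclosure of $\mathcal O$ with $|\mathcal R|\le m$. If an integer $k\ge1$ satisfies*
$$25k(m+1)\le\left(\frac{a}{15\sqrt\varepsilon}\right)^{n-1},$$
*then $Q\ge(m+1)k^2$ and $J\ge k^2$. If the controller has hysteresis width $\sigma$, then $\sigma\le8\varepsilon/k^2$.*

*Proof.* By (4), $L\ge62wk(m+1)$. Thus $[0,L]$ contains $2m+1$ intervals of length $12w(k+1)$ separated by gaps of $7w$. By Lemma 4 and (L1), no safe half-space meets two of their tubes. At least $m+1$ tubes therefore meet no retargeted half-space. Let $T(I)$ be one of these, and let $x_0=r\nu(s_0)$, where $s_0$ is the center of $I$.

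*Barriers.* Choose $q_1$ with $x_0\in H_{q_1}$, and put $x_1=p_{q_1}$. While $x_i=p_{q_i}$ lies in $T(I)$, the barrier $q_i$ is hidden and not retargeted. Lemma 2 then provides $q_{i+1}\ne q_i$ with $x_i\in H_{q_{i+1}}$. Put $x_{i+1}=p_{q_{i+1}}$.

By (1), every step satisfies (2), and the norms of $x_1,x_2,\dots$ strictly decrease. The barriers $q_i$ are therefore distinct, and the sequence first leaves $T(I)$ at some index $t$. Lemma 5 gives $t>k^2$. All of $H_{q_1},\dots,H_{q_t}$ meet $T(I)$. Adding over the $m+1$ tubes gives $Q\ge(m+1)k^2$.

*Jumps.* Now let $x_1,x_2,\dots$ be the states at the jumps of the trajectory from $x_0$, and let $q_i$ be the barrier active from $x_i$ onward. Whenever $x_i\in T(I)$, we have $q_i\notin\mathcal R$ and $d_{q_i}\ge1$. Convergence to the origin then requires another jump. So the sequence first leaves $T(I)$ at some index $t\le J$, and Lemma 5 gives $t>k^2$.

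*Hysteresis.* Sum the jump conditions at $x_1,\dots,x_{t-1}$ and regroup:
$$(t-1)\sigma\le\sum_{i=1}^{t-1}\left[h_{q_i}(x_i)-h_{q_i}(x_{i+1})\right]+h_{q_{t-1}}(x_t)-h_{q_0}(x_1).$$
By (3), the sum is at most $w^2/2=4.5\varepsilon$. Also, $h_{q_{t-1}}(x_t)\le r-1=3\varepsilon$ and $h_{q_0}(x_1)\ge0$. Since $t-1\ge k^2$, we obtain $\sigma\le8\varepsilon/k^2$. ∎

**Remark 1.** The bound on $Q$ needs less than Definition 3. It uses only that $V$ does not increase while a barrier outside $\mathcal R$ is active.

## IV. Hybrid Control Solution

Let $\mathcal O$ be any obstacle with a finite number $b$ of traps, and set $\tau=\varepsilon/3$. We start from a polytope $\mathcal P_0=\{x:y_j^\top x\le c_j,\ 1\le j\le N\}$, with unit normals $y_j$, such that

$$\mathcal O+2\tau\mathbb B\subseteq\mathcal P_0\subseteq\mathcal O+3\tau\mathbb B,\qquad0\notin\mathcal P_0.\tag{7}$$

Many of its facets may carry deadlocks. We arrange at most $2N$ directions into a descending forest, cut the forest into trees of depth less than $k$, and replace each edge by a short spiral of barriers.

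### A. Descent Forest

Let $f(v)=S(v)+2\tau\|v\|$, the support function of $\mathcal O+2\tau\mathbb B$. By (7), $f(y_j)\le c_j$. Also by (7), for each unit vector $v$, the point
$$\xi(v)=\max\{f(v)+\tau,0\}\,v$$
is not in $\operatorname{int}\mathcal P_0$. The closed sets
$$A_j=\{v\in\mathbb S^{n-1}:y_j^\top\xi(v)\ge c_j\}$$
therefore cover the sphere. For each nonempty $A_j$, let $\bar v_j$ minimize $f$ on $A_j$. Let $U$ consist of all $y_j$ and $\bar v_j$, so that $|U|\le2N$.

**Lemma 6.** *For all but at most $b$ of the directions $v\in U$ with $f(v)>0$, there are $v'\in U$ and $z\in\mathbb R^n$ such that*

$$f(v')<f(v),\qquad\|z\|=f(v)+\tau,\qquad v^\top z\ge f(v),\qquad v'^\top z\ge f(v').\tag{8}$$

*Proof.* Some $c_j$ is negative, so $v$ is not a global minimizer of $f$ on the sphere. By Lemma 1, at most $b$ such directions are local minimizers.

Any other $v$ is a limit of directions with smaller values of $f$, infinitely many of which lie in one set $A_j$. Then $v\in A_j$ and $f(\bar v_j)<f(v)$.

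If $f(y_j)<f(v)$, take $v'=y_j$ and $z=\xi(v)$.

Otherwise, $0<f(v)\le c_j$. Take $v'=\bar v_j$ and $z=(f(v)+\tau)y_j$. Then $v^\top z=y_j^\top\xi(v)\ge c_j\ge f(v)$. Since $y_j^\top\xi(v')\ge c_j>0$, we have $y_j^\top v'>0$. Hence $v'^\top z\ge y_j^\top\xi(v')\ge c_j>f(v')$. ∎

Choose one such $v'$ as the *parent* of $v$. As $f$ decreases along parent links, this defines a forest on $U$.

Fix an integer $k\ge1$. Some residue class of depths modulo $k$ contains at most $2N/k$ nodes. Delete the parent links of those nodes. In the remaining forest, each node has depth $\ell(v)\le k-1$, and at most $b+2N/k$ roots have $f>0$.

### B. Barrier Design

Give each $v\in U$ a barrier with normal $v$ and offset

$$d(v)=f(v)-\frac{\tau\,(k-1-\ell(v))}{k}\ \in\ (f(v)-\tau,\ f(v)].\tag{9}$$

Suppose that $v$ has parent $v'$, and let $\theta$ be the angle between them. By (8) and $f(v)+f(-v)>0$, we have $0<\theta<\pi$. Define
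$$F=f(v)+\tau,\qquad\gamma=\arccos\frac{f(v)}F\in\left(0,\frac\pi2\right),\qquad\varphi=\min\{\theta,2\gamma\},\qquad M=20k.$$
For $0\le i\le M$, let $n_i$ lie on the shorter great arc from $v$ to $v'$, at angle $i\varphi/M$ from $v$, and set

$$d_i=d(v)-\frac{i\tau}{2kM}.\tag{10}$$

The barriers $(n_i,d_i)$ form the *spiral* of $v$. Its first member is the barrier of $v$. The *successor* of member $i<M$ is member $i+1$, and the successor of member $M$ is the barrier of $v'$.

**Lemma 7.** *Every member of a spiral satisfies $d_i>S(n_i)$. If it is hidden, its successor has value at least $\mu=\tau/(80k^2)$ at its foot.*

*Proof.* The vector $n_i$ is a nonnegative combination of $v$ and $v'$. Sublinearity and (8) give $f(n_i)\le n_i^\top z\le F$, so $S(n_i)\le f(v)-\tau$. By (9) and (10), $d_i>f(v)-\tau$.

On $[0,\pi/2]$ we have $1-\cos\gamma\ge4\gamma^2/\pi^2$. Since $F(1-\cos\gamma)=\tau$, it follows that $F\varphi^2/2\le2F\gamma^2\le5\tau$. For a hidden member $i<M$, we have $0<d_i\le F$, and the value in question is
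$$d_i\cos\frac\varphi M-d_{i+1}\ge\frac{\tau}{2kM}-\frac{5\tau}{M^2}=\mu.$$

For the last member, we first show that

$$F\left(1-\cos(\theta-\varphi)\right)\le f(v)-f(v').\tag{11}$$

This is clear if $\varphi=\theta$. Otherwise, $\varphi=2\gamma<\theta$. By (8), the angle between $z$ and $v$ is at most $\gamma$. The angle $\beta$ between $z$ and $v'$ thus satisfies $\beta\ge\theta-\gamma>\gamma$, and $F\cos\beta\ge f(v')$. Because $\gamma\le\beta\le\pi$,
$$\cos(\beta-\gamma)-\cos\beta=2\sin\left(\beta-\tfrac\gamma2\right)\sin\tfrac\gamma2\ge1-\cos\gamma.$$
Hence $F\cos(\theta-\varphi)\ge F\cos(\beta-\gamma)\ge f(v')+\tau$, which is (11).

Finally, $d_M-d(v')=f(v)-f(v')+\tau/(2k)$. If member $M$ is hidden, then $0<d_M\le F$, and (11) gives
$$d_M\cos(\theta-\varphi)-d(v')\ge\frac\tau{2k}\ge\mu.\qquad∎$$

We also add two *exit barriers*. Since $0\notin\mathcal O$, the set $\{S<0\}$ is open and nonempty in the sphere. Choose two distinct directions $v$ in it, each with offset $S(v)/2$. They are not antipodal, because $S(v)+S(-v)>0$.

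### C. Switching Logic

Let $\mathcal R$ consist of the hidden barriers of the roots. For $q\in\mathcal R$, choose as successor $q^+$ an exit barrier whose normal is not parallel to $n_q$. Then choose a target $\hat x_q$ with $h_q(\hat x_q)=0$ and $h_{q^+}(\hat x_q)\ge\mu$. These are the target conditions of [1], with synergy gap $\mu$.

For $q\notin\mathcal R$, set $\hat x_q=p_q$. Barriers that are not hidden are given no successor. If a barrier occurs more than once, keep a copy with the fewest successor steps remaining and redirect all links to it.

**Algorithm 1 (Hybrid Control with Few Target Updates).**

1. Activate a barrier $q$ that maximizes $h_q(x(0))$.
2. Apply $u=\hat x_q-x$.
3. If $q$ is hidden and $h_{q^+}(x)-h_q(x)\ge\sigma$, activate $q^+$ and return to Step 2.

For $q\notin\mathcal R$, Step 2 is exactly the safety filter of $u=-x$ with $\alpha(s)=s$.

**Theorem 3 (Upper Bounds).** *Let $n\ge2$, let $\mathcal O$ be an obstacle with $b<\infty$ traps, and let $\mathcal P_0$ be a polytope with $N$ facets satisfying (7), where $\tau=\varepsilon/3$. For every integer $k\ge1$, the barriers above form an $\varepsilon$-enclosure. With $\sigma=\varepsilon/(250k^2)$, Algorithm 1 is admissible, makes the origin stable, and satisfies*
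$$|\mathcal R|\le b+\frac{2N}k,\qquad Q\le43Nk,\qquad J\le20k^2.$$

*Proof.* Every barrier satisfies $d_q>S(n_q)$, so $\mathcal O\subset\operatorname{int}\mathcal P$. Since $d(y_j)\le c_j$, we have $\mathcal P\subseteq\mathcal P_0$. The barriers thus form an $\varepsilon$-enclosure. Their number is at most $2N(20k+1)+2\le43Nk$. The bound on $|\mathcal R|$ follows from the count of roots and $d(v)\le f(v)$.

In each mode, the state moves along a segment of $H_q$ toward $\hat x_q$. If $q$ is hidden, then $h_{q^+}-h_q\ge\mu=\varepsilon/(240k^2)>\sigma$ at $\hat x_q$. A jump therefore occurs in finite time, and at that time $h_{q^+}(x)\ge\sigma>0$.

After at most $(k-1)(20k+1)+1\le20k^2$ jumps, the active barrier is not hidden. From then on, $\dot x=-x$.

For stability, let $-\eta<0$ be the offset of an exit barrier. If $\|x(0)\|<\eta/2$, the initial barrier satisfies $h_q(x(0))\ge\eta-\|x(0)\|>\|x(0)\|$. It is therefore not hidden, and $\dot x=-x$ throughout. ∎

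**Remark 2.** Taking $k=2N+1$ leaves at most $b$ retargeted barriers and gives $Q\le43N(2N+1)$.

The term $b$ cannot be removed when $\varepsilon$ is small. Finitely many traps are all strict local minimizers, so we can surround them by disjoint small balls on whose boundaries, outside $\operatorname{int}\mathcal O$, the value of $V$ is larger than at the centers. The safe set contains a point within $\varepsilon$ of each center. For small $\varepsilon$, each ball thus contains a trap of $\mathcal P$, and Lemma 2 applies.

**Remark 3.** The polytope $\mathcal P$ has at most $43Nk$ facets and at most $b+2N/k$ traps, regardless of redundancy. The bounds on $J$ and $\sigma$ in Theorem 3 may rely on redundant barriers.

## V. The Optimal Trade-Off

### A. Matching Bounds

**Corollary 1.** *Fix $n\ge2$, let $c=(3600n)^{-(n-1)/2}/25$, and let the integer $m\ge0$ satisfy $m+1\le c\,\varepsilon^{-(n-1)/2}$. Consider admissible controllers on $\varepsilon$-enclosures with $|\mathcal R|\le m$. In the worst case over trap-free obstacles in $[-2,2]^n$ at distance at least $1/2$ from the origin, the best attainable values are*

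$$Q=\Theta\!\left(\frac{\varepsilon^{1-n}}{m+1}\right),\qquad J=\Theta\!\left(\frac{\varepsilon^{1-n}}{(m+1)^2}\right),\qquad\sigma=\Theta\!\left((m+1)^2\varepsilon^n\right).$$

*One obstacle forces all three bounds, and for each obstacle one controller attains all three.*

*Proof.* For necessity, apply Theorem 2 to the labyrinth with $\zeta=0$ and $a=1/(4\sqrt n)$, taking $k=\lfloor c\,\varepsilon^{-(n-1)/2}/(m+1)\rfloor\ge1$. The hypothesis ensures that $\delta\le a$.

For sufficiency, apply Theorem 1 to $\mathcal O+2\tau\mathbb B$ with $\eta=\tau$. As $\varepsilon<1/2$, this gives (7) with $N=O(\varepsilon^{-(n-1)/2})$. Apply Theorem 3 with $b=0$ and $k=\lfloor2N/(m+1)\rfloor+1$. Then $|\mathcal R|<m+1$ and $k=O(\varepsilon^{-(n-1)/2}/(m+1))$. ∎

### B. Comparison with Previous Work

On a polytope from Theorem 1, the controller of [1] uses $O(\varepsilon^{-(n-1)/2})$ barriers and retargets every hidden one. On the labyrinth, every admissible controller with that many barriers must retarget $\Omega(\varepsilon^{-(n-1)/2})$ of them as $\varepsilon\to0$. The same holds, with no limit on $Q$, if the hysteresis width is to be at least of order $\varepsilon$. Under either requirement, the worst-case number of retargeted barriers in [1] can be improved by at most a constant factor.

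At the other extreme, a fixed target, as in [2], suffices for every trap-free obstacle. In $\mathbb R^3$, it raises the worst-case number of barriers from $O(\varepsilon^{-1})$ to $\Theta(\varepsilon^{-2})$. It also forces $\Theta(\varepsilon^{-2})$ jumps and limits the hysteresis width to $\Theta(\varepsilon^3)$.

### C. One Obstacle for All Accuracies

The labyrinth depends on $\varepsilon$. This dependence can be removed at a logarithmic cost.

**Theorem 4.** *For each $n\ge3$, there are an obstacle $\mathcal O$ and a constant $c'>0$ such that the following holds for all small $\varepsilon$. Some $\varepsilon$-enclosure has an admissible controller with $\mathcal R=\emptyset$. However, if integers $k\ge1$ and $m\ge0$ satisfy*
$$k(m+1)\le c'\,\varepsilon^{-(n-1)/2}\left(\log\tfrac1\varepsilon\right)^{-2(n-1)},$$
*then every admissible controller on an $\varepsilon$-enclosure with $|\mathcal R|\le m$ has $Q\ge(m+1)k^2$, $J\ge k^2$, and hysteresis width at most $16\varepsilon/k^2$.*

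*Proof.* Let $\mathcal O_j$ be the labyrinth with
$$\varepsilon_j=2^{-j},\qquad\zeta_j=\frac{e_2}{4j},\qquad a_j=\frac1{16\sqrt n\,j^2}.$$
Choose $j_0\ge2$ such that $\delta_j\le a_j$ for all $j\ge j_0$, and set $\mathcal O=\bigcap_{j\ge j_0}\mathcal O_j$. Its interior contains $\frac34e_n$.

The finite intersections decrease to $\mathcal O$. They have no trap, because every hidden constraint still has its foot strictly outside. One of them lies in $\mathcal O+(\varepsilon/2)\mathbb B$. Applying Theorem 3 to it, with accuracy $\varepsilon/2$ and $k=2N+1$, proves the first claim.

Property (L2) for curve $j$ passes from $\mathcal O_j$ to its subset $\mathcal O$. Comparing second coordinates shows that every other curve is at least $a_j\ge5w_j$ away from $\Gamma_j$. Suppose that $\|x\|\le r_j$ and that $x$ is within $3w_j$ of $\Gamma_j$. Every point $v$ of another curve then satisfies $\|x-v\|\ge2w_j$, so $v^\top x\le1-\frac32w_j^2$. Thus $\mathcal O$ and $\mathcal O_j$ coincide near $x$, and (L3) also holds for $\mathcal O$.

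Given $\varepsilon$, choose $j$ with $\varepsilon\le\varepsilon_j<2\varepsilon$. An $\varepsilon$-enclosure is an $\varepsilon_j$-enclosure, and $j\le\log_2(1/\varepsilon)$. Theorem 2 gives the remaining claims. ∎

## VI. Conclusion

For the single integrator with the Euclidean CLF, target updates can be exchanged for half-space barriers at a rate that is tight, in the worst case, in every fixed dimension. If the obstacle has no trap, all updates can be removed by squaring the size of a polytopic fit satisfying (7), up to an absolute constant. The labyrinth shows that this cost, the additional jumps, and the loss of hysteresis are all unavoidable.

The lower bounds use obstacles tuned to the goal. They make no claim about typical obstacles or about CLFs designed for a given obstacle. It remains open whether the bounds on jumps and hysteresis can be attained with nonredundant barriers, and how the trade-off changes for higher-order dynamics.
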